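\documentclass{article}
\usepackage[a4paper, margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\begin{document}

\title{Exact asymptotics for small bumps \\ in RKHSs of Gevrey and related kernels}
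\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine, up to a factor $1+o(1)$ as $\eps \to 0$, the least norm in a reproducing kernel Hilbert space on $\R^d$ of a function that equals one at the origin and is supported in the ball of radius $\eps$.
Its reciprocal is the optimal lower bound on the worst-case error at distance $\eps$ from the data.
The kernel is translation-invariant, and its spectral density is positive, has a finite logarithmic integral, and is asymptotic to a continuous product of Mat\'ern densities of infinite total order.
All Gevrey kernels are of this type.
For the same kernels we show that the optimal bump is asymptotically a Gaussian much narrower than its support.
\end{abstract}

\section{Introduction}

A bump, that is, a non-zero function of compact support, can hide between data points.
The smaller its norm, the more it limits what can be learnt from the data.
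Let $K(x,y) = \Phi(x-y)$ be a continuous positive-definite kernel on $\R^d$ and $H$ its \emph{reproducing kernel Hilbert space} (RKHS).
Given points $x_1, \ldots, x_n$, the \emph{worst-case error} at $x$ is
\begin{equation*}
  \err_n(x) = \inf_{u_1, \ldots, u_n \in \R} \, \sup_{\norm{f}_H \leq 1} \, \abs[\bigg]{ f(x) - \sum_{i=1}^n u_i f(x_i) } .
\end{equation*}
Let $H_\eps$ consist of those $f \in H$ that are supported in the closed ball $B(0,\eps)$, and put
\begin{equation*}
  \sigma(\eps) = \sup \{ \abs{f(0)} : f \in H_\eps, \ \norm{f}_H \leq 1 \} .
\end{equation*}
Thus $1/\sigma(\eps)$ is the least norm of a function in $H_\eps$ with $f(0) = 1$.
A standard duality identifies $\sigma$ as the best lower bound on the error in terms of the distance to the data.

\begin{proposition} \label{prop:wce}
  For every $x \in \R^d$ and $\eps > 0$, the infimum of $\err_n(x)$ over all $n$ and all $x_1, \ldots, x_n$ with $\norm{x_i - x} \geq \eps$ equals $\sigma(\eps)$.
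\end{proposition}
\begin{proof}
  See Section~\ref{sec:proofs}.
\end{proof}

Positivity of $\sigma(\eps)$ for all $\eps > 0$ is the no-empty-ball property of Vazquez and Bect~\cite{VazquezBect}.
Karvonen~\cite[Theorem~2.3]{Karvonen} deduced it from the Beurling--Malliavin theorem~\cite{BM} and its radial extension~\cite{Bergman,Vasilyev} whenever the spectral density is bounded below by a multiple of $e^{-\omega(\norm{\xi})}$, where $\omega \geq 0$ is Lipschitz and has a finite \emph{logarithmic integral}:
\begin{equation} \label{eq:logint}
  \int_0^\infty \frac{\omega(s)}{1+s^2} \dif s < \infty .
\end{equation}
His examples of infinite smoothness are the \emph{Gevrey kernels}, with spectral density $\exp(-\alpha \norm{\xi}^\beta)$ for $\alpha > 0$ and $\beta \in (0,1)$.
The argument gives no estimate for $\sigma(\eps)$.

Here we determine how far that theorem can be made quantitative for a large class of weights $\omega$, by proving upper and lower bounds whose ratio tends to one.
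For Gevrey kernels the result reads
\begin{equation} \label{eq:gevrey}
  \sigma(\eps)^2 \sim \frac{\Gamma(d/2)}{2^{d/2+1}\pi} \bigg( \frac{2-\beta}{(1-\beta)\eps} \bigg)^{d} \exp\bigg( \! -\frac{2(1-\beta)}{\beta} A^{\frac{1}{1-\beta}} \eps^{-\frac{\beta}{1-\beta}} \bigg)
\end{equation}
as $\eps \to 0$, where
\begin{equation} \label{eq:A}
  A = \frac{\alpha \beta \, \Gamma((1-\beta)/2)}{2\sqrt{\pi} \, \Gamma(1-\beta/2)} .
\end{equation}
We also find the asymptotic shape of the optimal bump.

The power $\eps^{-\beta/(1-\beta)}$ in the exponent is classical.
Lower bounds of the form $\exp(-C\eps^{-\beta/(1-\beta)})$ follow from Ingham's products of sinc functions~\cite{Ingham}.
Explicit estimates for functions of small exponential type and prescribed decay have been developed in control theory~\cite{SAI,TT} and in effective versions of the Beurling--Malliavin theorem, by Jin and Zhang~\cite{JinZhang} and, for H\"older continuous $\omega$, by Lissy~\cite{Lissy}.
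For the homogeneous weight $\norm{\xi}^{2p}$ the extremal problem is solved by Boggio's formula~\cite{Boggio}, and B\"ottcher and Widom~\cite{BW} showed for $d=1$ that the corresponding Green function is close to rank one when $p$ is large.
We know of no earlier asymptotic formula for $\sigma(\eps)$ for an infinitely smooth kernel that has bumps.

The method borrows from the theory of weighted extremal polynomials.
The frequency $a$ defined below is an analogue of the Mhaskar--Rakhmanov--Saff number~\cite{MhaskarSaff,Rakhmanov}, and the reduction to a Hardy space problem on a slit domain is modelled on the strong asymptotics in~\cite{LubinskySaff,Widom}.
To construct bumps we round a phase function to multiples of $\pi$, a device familiar from proofs of the Beurling--Malliavin theorem~\cite{MNH}.
The main point is to show that, for the right phase, this rounding is asymptotically optimal.

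\section{Results}

We write $\F f(\xi) = (2\pi)^{-d/2} \int_{\R^d} f(x) e^{-\ii x \cdot \xi} \dif x$.
From now on $\Phi \in C(\R^d) \cap L^1(\R^d)$ is real-valued and its \emph{spectral density} $\F\Phi$ is integrable and everywhere positive.
By~\cite[Theorem~10.12]{Wendland}, $H$ consists of the real-valued $f \in C(\R^d) \cap L^2(\R^d)$ for which
\begin{equation} \label{eq:norm}
  \norm{f}_H^2 = \frac{1}{(2\pi)^{d/2}} \int_{\R^d} \frac{\abs{\F f(\xi)}^2}{\F\Phi(\xi)} \dif \xi < \infty .
\end{equation}
We consider weights of the form
\begin{equation} \label{eq:omega}
  \omega(s) = \int \log\bigg( 1 + \frac{s^2}{t^2} \bigg) \dif m(t), \quad \text{ where } \quad \int \log\bigg(1 + \frac{1}{t}\bigg) \dif m(t) < \infty
\end{equation}
and $m$ is a non-zero positive Borel measure on $(0,\infty)$.
Then $e^{-\omega(\norm{\xi})}$ is a continuous product of Mat\'ern densities, and $\omega(\sqrt{s})$ is a Thorin--Bernstein function~\cite[Chapter~8]{SSV}.
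The second integral in~\eqref{eq:omega} is $1/\pi$ times the logarithmic integral of $\omega$, so its finiteness is exactly condition~\eqref{eq:logint}.
No regularity is required of $m$.

For $0 < \eps < \int t^{-1} \dif m(t)$, let $a > 0$ be the unique solution of
\begin{equation} \label{eq:a}
  \int \frac{\dif m(t)}{b(t)} = \eps, \quad \text{ where } \quad b(t) = \sqrt{t^2 + a^2},
\end{equation}
and define
\begin{equation} \label{eq:params}
  \Lambda = \int \arsinh\bigg(\frac{a}{t}\bigg) \dif m(t) - \eps a, \qquad \kappa = \int \frac{\dif m}{b(b+a)}, \qquad N = \int \frac{a^3}{b^3} \dif m .
\end{equation}
If $m$ is fixed and $\eps \to 0$, then $a \to \infty$ and $N$ increases to the total mass of $m$.
Our main result is the following.

\begin{theorem}[Size of the optimal bump] \label{thm:size}
  Let $d \geq 1$ and let $\omega$ be as in~\eqref{eq:omega} for a measure $m$ of infinite mass.
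  If $\F\Phi > 0$ and $\F\Phi(\xi) \sim e^{-\omega(\norm{\xi})}$ as $\norm{\xi} \to \infty$, then
  \begin{equation} \label{eq:main}
    \sigma(\eps)^2 \sim \frac{\Gamma(d/2)}{2^{d/2+1}\pi} \cdot \frac{e^{-2\Lambda}}{(\kappa a)^d}
  \end{equation}
  as $\eps \to 0$.
\end{theorem}
\begin{proof}
  See Section~\ref{sec:proofs}.
\end{proof}

The parameters can be computed from $\omega$ alone.
The Poisson integrals at $\ii$ of $\log(b^2 + a^2x^2)$ and $(b^2+a^2x^2)^{-1}$ are $2\log(b+a)$ and $1/(b(b+a))$.
Hence, by Tonelli's theorem, the first integral in~\eqref{eq:params} and the number $\kappa$ are
\begin{equation} \label{eq:I}
  \mathcal{I}(a) = \frac{1}{2\pi} \int_\R \frac{\omega(a\sqrt{1+x^2})}{1+x^2} \dif x \quad \text{ and } \quad \kappa = \frac{1}{2\pi a} \int_\R \frac{\omega'(a\sqrt{1+x^2})}{(1+x^2)^{3/2}} \dif x .
\end{equation}
The function $\mathcal{I}$ is concave and~\eqref{eq:a} says that $\mathcal{I}'(a) = \eps$.
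Therefore
\begin{equation*}
  \Lambda = \max_{s > 0} \, ( \mathcal{I}(s) - \eps s )
\end{equation*}
is the Legendre transform of a modified logarithmic integral.

Let $K_\eps$ be the reproducing kernel of $H_\eps$.
It is the covariance of a Gaussian process with kernel $K$ conditioned on its values outside $B(0,\eps)$.
The function $\psi_\eps = K_\eps(\cdot,0)/\sigma(\eps)^2$ has the least norm among all $f \in H_\eps$ with $f(0) = 1$.
The next theorem shows that $\psi_\eps$ is asymptotically Gaussian and that $K_\eps$ is asymptotically of rank one.

\begin{theorem}[Shape of the optimal bump] \label{thm:shape}
  Let $\gamma(x) = \exp(-\norm{x}^2/(2\kappa))$.
  Under the assumptions of Theorem~\ref{thm:size}, for all sufficiently small $\eps$,
  \begin{equation} \label{eq:shape}
    \sup_{x, y \in \R^d} \, \abs[\bigg]{ \frac{K_\eps(x,y)}{\sigma(\eps)^2} - \gamma(x)\gamma(y) } \leq \frac{C}{\sqrt{N}},
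  \end{equation}
  where $C$ depends only on $d$.
  In particular, $\psi_\eps - \gamma \to 0$ uniformly.
  Moreover, $\kappa \leq \eps^2/(2N)$, so the width $\sqrt{\kappa}$ of $\gamma$ is $o(\eps)$.
\end{theorem}
\begin{proof}
  See Section~\ref{sec:proofs}.
\end{proof}

When the spectral density is exactly $e^{-\omega}$, both results are uniform over the class~\eqref{eq:omega}: all that matters is that $N$ be large.

\begin{theorem}[Uniformity] \label{thm:uniform}
  Fix $d \geq 1$.
  Let $m_j$ be measures as in~\eqref{eq:omega}, of finite or infinite mass, with weights $\omega_j$, and let $0 < \eps_j < \int t^{-1} \dif m_j(t)$.
  Suppose that $\F\Phi_j(\xi) = e^{-\omega_j(\norm{\xi})}$ and that the corresponding numbers $N_j$ tend to infinity.
  Then~\eqref{eq:main} holds as $j \to \infty$, and~\eqref{eq:shape} holds for all sufficiently large $j$.
\end{theorem}
\begin{proof}
  See Section~\ref{sec:proofs}.
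\end{proof}

The exponent in~\eqref{eq:gevrey} is stable under much larger changes of the kernel and of the support.
For a closed set $\Omega$, define $\sigma_\Omega(\eps)$ in the same way as $\sigma(\eps)$, with $\eps\Omega$ in place of $B(0,\eps)$.
The next result applies, in particular, to every origin-symmetric convex body of inradius one.

\begin{corollary}[Other supports] \label{cor:convex}
  Suppose that $\F\Phi > 0$ and $-\log \F\Phi(\xi) \sim \alpha \norm{\xi}^\beta$ as $\norm{\xi} \to \infty$, where $\alpha > 0$ and $\beta \in (0,1)$.
  If $B(0,1) \subseteq \Omega \subseteq \{ x : \abs{x \cdot \theta} \leq 1 \}$ for a unit vector $\theta$, then, with $A$ as in~\eqref{eq:A},
  \begin{equation*}
    \lim_{\eps \to 0} \eps^{\frac{\beta}{1-\beta}} \log \sigma_\Omega(\eps) = -\frac{1-\beta}{\beta} A^{\frac{1}{1-\beta}} .
  \end{equation*}
\end{corollary}
\begin{proof}
  See Section~\ref{sec:proofs}.
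\end{proof}

The class~\eqref{eq:omega} reaches the boundary set by~\eqref{eq:logint}.
If $\omega_0 \geq 0$ is continuous, non-decreasing and unbounded and satisfies~\eqref{eq:logint}, then the measure $\mathrm{d}m = \mathrm{d}\omega_0/\log 2$ on $(1,\infty)$ satisfies~\eqref{eq:omega} and gives $\omega \geq \omega_0 - \omega_0(1)$.
Theorem~\ref{thm:size} therefore supplies a lower bound on $\sigma(\eps)$ whenever $\F\Phi(\xi) \geq e^{-\omega_0(\norm{\xi})}$.
We do not obtain asymptotics for all the Lipschitz weights allowed in~\cite{Karvonen}.

\section{Examples}

We evaluate~\eqref{eq:main} for the two families in~\cite{Karvonen} that have bumps and for a kernel that barely has them.
Note that multiplying $\Phi$ by a positive constant multiplies $\sigma^2$ by the same constant.

\subsection{Mat\'ern kernels}

The Mat\'ern kernel with smoothness $\nu$, scale $\ell$ and $\Phi(0) = 1$ has
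\begin{equation*}
  \F\Phi(\xi) = \frac{2^{d/2}\Gamma(p)}{\Gamma(\nu) \, t^d} \bigg( 1 + \frac{\norm{\xi}^2}{t^2} \bigg)^{-p}, \qquad p = \nu + \frac{d}{2}, \quad t = \frac{\sqrt{2\nu}}{\ell} .
\end{equation*}
Here $m$ is a mass $p$ at the point $t$.
As $\nu \to \infty$ the kernel tends to a Gaussian kernel, which has no bumps, and Theorem~\ref{thm:uniform} tells how fast they disappear.
Fix $\eps$ and $\ell$.
Then $b = p/\eps$, $a = \sqrt{b^2 - t^2}$, $N \sim \nu$ and $\kappa a \to \eps/2$, while
\begin{equation*}
  \Lambda = p \bigg( \log \frac{b+a}{t} - \frac{a}{b} \bigg) = p \log \frac{2p}{e t \eps} + \frac{\eps^2}{2\ell^2} + o(1) .
\end{equation*}
The constant factor in $\F\Phi$ tends to $\ell^d$.
Consequently
\begin{equation} \label{eq:matern}
  \sigma(\eps)^2 \sim \frac{\Gamma(d/2)}{2\pi\nu^{d/2}} \, e^{-\eps^2/\ell^2} \bigg( \frac{e^2\eps^2}{2\nu\ell^2} \bigg)^{\nu} \quad \text{ as } \quad \nu \to \infty .
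\end{equation}
This permits an independent check of the constant in~\eqref{eq:main}.
For a fixed integer $p$ and $\eps \to 0$, Boggio's formula~\cite{Boggio} for the Green function of $(-\Delta)^p$ on a ball gives
\begin{equation*}
  \sigma(\eps)^2 \sim \frac{\Gamma(d/2)}{\Gamma(\nu+1)\Gamma(\nu+d/2)} \bigg( \frac{\nu\eps^2}{2\ell^2} \bigg)^\nu .
\end{equation*}
By Stirling's formula this agrees with~\eqref{eq:matern} for large $\nu$ and small $\eps$.

\subsection{Gevrey kernels} \label{sec:gevrey}

The weight $\omega(s) = \alpha s^\beta$ with $\beta \in (0,1)$ has the form~\eqref{eq:omega} with
\begin{equation*}
  \mathrm{d} m(t) = \frac{\alpha\beta}{\pi} \sin\bigg(\frac{\pi\beta}{2}\bigg) t^{\beta-1} \dif t .
\end{equation*}
Both integrals in~\eqref{eq:I} are beta integrals.
They give $\mathcal{I}(a) = A a^\beta/\beta$ with $A$ as in~\eqref{eq:A}, and
\begin{equation*}
  a = \bigg( \frac{A}{\eps} \bigg)^{\frac{1}{1-\beta}}, \qquad \Lambda = \frac{1-\beta}{\beta} \, \eps a, \qquad \kappa a = \frac{1-\beta}{2-\beta} \, \eps .
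\end{equation*}
Inserting these values in~\eqref{eq:main} proves~\eqref{eq:gevrey}.
For the Whittaker kernel of~\cite{Karvonen}, which has $d = 1$ and $\beta = 2/3$, we get
\begin{equation*}
  \sigma(\eps)^2 \sim \sqrt{\frac{2}{\pi}} \cdot \frac{1}{\eps} \exp\bigg( \! -\frac{A^3}{\eps^2} \bigg), \qquad A^3 = \bigg( \frac{\alpha\,\Gamma(1/6)}{3\sqrt{\pi}\,\Gamma(2/3)} \bigg)^3 \approx 0.462 \, \alpha^3 .
\end{equation*}
Its optimal bump in $[-\eps,\eps]$ is close to a Gaussian of width $\sqrt{\kappa} = \eps^2/(2A^{3/2})$.

\subsection{A kernel close to the boundary}

Let $\mathrm{d}m(t) = (\log t)^{-2} \dif t$ on $(e,\infty)$ and $\F\Phi(\xi) = e^{-\omega(\norm{\xi})}$.
If $g$ is integrable on $(0,\infty)$ and $g(u) = O(\log(1/u))$ at the origin, then splitting the integral at $t = \sqrt{a}$ and using dominated convergence shows that
\begin{equation*}
  \int g(t/a) \dif m(t) = \frac{a}{(\log a)^2} \bigg( \int_0^\infty g(u) \dif u + o(1) \bigg) \quad \text{ as } \quad a \to \infty .
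\end{equation*}
Thus $\omega(s) \sim \pi s/(\log s)^2$, $\Lambda \sim a/(\log a)^2$ and $\kappa a \sim (\log a)^{-2}$.
The choice $g(u) = (1+u^2)^{-1/2} - u^{-1} \mathbf{1}_{\{u > 1\}}$, whose integral is $\log 2$, turns~\eqref{eq:a} into
\begin{equation*}
  \eps = \frac{1}{\log a} + \frac{\log 2 + o(1)}{(\log a)^2} .
\end{equation*}
Hence $a \sim 2e^{1/\eps}$, and $\sigma$ is doubly exponentially small:
\begin{equation*}
  -\log \sigma(\eps) \sim 2\eps^2 e^{1/\eps} .
\end{equation*}

\section{Proofs} \label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:wce}]
  By translation-invariance we may take $x = 0$.
  Let $V$ be the span of the functions $K(\cdot,y)$ with $\norm{y} \geq \eps$.
  Elements of $H$ are continuous, so $H_\eps = V^\perp$, and $\sigma(\eps)$ is the distance from $K(\cdot,0)$ to $V$.
  It remains to note that $\err_n(0)$ is the distance from $K(\cdot,0)$ to the span of $K(\cdot,x_1), \ldots, K(\cdot,x_n)$.
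\end{proof}

Theorems~\ref{thm:size}--\ref{thm:uniform} are proved together.
Write $\F\Phi(\xi) = w(\xi) e^{-\omega(\norm{\xi})}$.
In each theorem we have a family of triples $(\Phi, m, \eps)$ along which
\begin{equation} \label{eq:family}
  N \to \infty, \qquad \sup_{\norm{\xi} \geq a} \abs{w(\xi) - 1} \to 0, \qquad w \geq w_0
\end{equation}
for a fixed $w_0 > 0$.
Indeed, either $w \equiv 1$, or $a \to \infty$ and $w$ is a fixed positive continuous function that tends to one at infinity.
Limits are taken along this family, and we assume that $N \geq d$.
The letter $C$ denotes constants that depend only on $d$.
We write $S^{d-1}$ for the unit sphere, $\abs{S^{d-1}} = 2\pi^{d/2}/\Gamma(d/2)$ for its measure, and
\begin{equation*}
  \tau = \frac{e^{-\Lambda}}{(\kappa a)^{d/2}}, \qquad c_d = \frac{(2\pi)^{d/2}}{2^d \pi \abs{S^{d-1}}} = \frac{\Gamma(d/2)}{2^{d/2+1}\pi} .
\end{equation*}
The claim~\eqref{eq:main} is that $\sigma(\eps)^2 \sim c_d \tau^2$.
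In terms of $q(t) = a/b(t) \in (0,1)$,
\begin{equation} \label{eq:q}
  N = \int q^3 \dif m, \qquad \eps a = \int q \dif m \geq N, \qquad \kappa a^2 = \int \frac{q^2}{1+q} \dif m \geq \frac{N}{2} .
\end{equation}

We use two classical theorems.
The first is a special case of~\cite[Theorem~7.3.1]{Hormander}.

\begin{theorem}[Paley--Wiener--Schwartz] \label{thm:PW}
  If $F$ is entire on $\C^d$ and $F(\zeta) = O(e^{\eps \norm{\im \zeta}})$, then $F$ is the Fourier transform of a distribution supported in $B(0,\eps)$.
\end{theorem}

It will be combined with the inequality
\begin{equation} \label{eq:sqrt}
  \abs[\Big]{ \im \sqrt{\zeta_1^2 + \cdots + \zeta_k^2} } \leq \norm{\im \zeta} \quad \text{ for } \quad \zeta \in \C^k,
\end{equation}
which follows from $2(\im\sqrt{z})^2 = \abs{z} - \re z$.
Let $\mathrm{d}\lambda(x) = \mathrm{d}x/(\pi(1+x^2))$.
A zero-free holomorphic function $W$ on the upper half-plane $\C_+$ is \emph{outer} if $\log\abs{W}$ is the Poisson integral of a function in $L^1(\lambda)$.
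For the second theorem see~\cite[Chapter~II]{Garnett}.

\begin{theorem}[Smirnov] \label{thm:smirnov}
  If $g$ is the product of a bounded holomorphic function and an outer function on $\C_+$, and its boundary values are in $L^2(\R)$, then $g$ is in the Hardy space $\mathcal{H}^2(\C_+)$.
  In particular, for $z \in \C_+$,
  \begin{equation} \label{eq:cauchy}
    g(z) = \frac{1}{2\pi\ii} \int_\R \frac{g(x)}{x-z} \dif x \quad \text{ and } \quad \abs{g(z)}^2 \leq \frac{\norm{g}_{L^2(\R)}^2}{4\pi \im z} .
  \end{equation}
\end{theorem}

We parametrise the radial frequency as $s = a\sqrt{1+z^2}$.
Real $z$ correspond to $s \geq a$, and the segment from $0$ to $\ii$ corresponds to $0 \leq s \leq a$.
Both bounds come from comparison with the function
\begin{equation*}
  E(z) = \exp\bigg( \! -\ii\eps a z - \int \log \frac{b(t) - \ii a z}{t} \dif m(t) \bigg),
\end{equation*}
where, as everywhere below, logarithms and powers take their principal values.
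By~\eqref{eq:omega}, $E$ is holomorphic and zero-free for $\im z > -1$.
It satisfies $E(-\bar{z}) = \overline{E(z)}$.
On $\C_+$ the function $\log\abs{(b - \ii a z)/t}$ is non-negative and is the Poisson integral of its boundary values.
By Tonelli's theorem, $e^{\ii\eps a z}E(z)$ is therefore outer and bounded by one.
For real $x$,
\begin{equation} \label{eq:Ereal}
  E(x) = e^{-\omega(a\sqrt{1+x^2})/2} e^{-\ii\phi(x)}, \qquad \phi(x) = \int \big( qx - \arctan(qx) \big) \dif m .
\end{equation}
The phase $\phi$ is odd and $\phi'(x) = \int q^3x^2(1+q^2x^2)^{-1} \dif m$.
Hence, on $(0,\infty)$, the function $\phi'$ increases and $\phi'(x)/x^2$ decreases, and we have
\begin{equation} \label{eq:phase}
  \phi'(x) \geq \frac{Nx^2}{1+x^2}, \qquad \phi \leq x\phi' \leq 3\phi, \qquad 0 \leq x\phi'' \leq 2\phi', \qquad \phi'(2x) \leq 4\phi'(x) .
\end{equation}
The first lemma describes $E$ on the imaginary segment.

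\begin{lemma} \label{lem:U}
  For $0 \leq s \leq a$ let $v = \sqrt{1 - s^2/a^2}$ and $U(s) = E(\ii v)$.
  Then
  \begin{gather}
    e^{-\kappa s^2/(1+v)} \leq e^{\Lambda} U(s) \leq e^{-\kappa s^2/2}, \label{eq:U1} \\
    U(s)^2 e^{\omega(s)} \leq e^{-2Nv^3/3} . \label{eq:U2}
  \end{gather}
  Moreover,
  \begin{equation} \label{eq:tail}
    \int_a^\infty e^{-\omega(s)} s^{d-1} \dif s \leq a^d e^{-2\Lambda - \kappa a^2} .
  \end{equation}
\end{lemma}
\begin{proof}
  We have $\log U(s) = \eps a v - \int \log((b+av)/t) \dif m$.
  Thus $U(0) = e^{-\Lambda}$ and, by~\eqref{eq:a},
  \begin{equation*}
    -\frac{\mathrm{d}}{\mathrm{d}s} \log U(s) = s \int \frac{\dif m}{b(b+av)} .
  \end{equation*}
  Since $1 \leq (b+a)/(b+av) \leq 2/(1+v)$ and $v$ decreases with $s$, integration gives~\eqref{eq:U1}.
  The identity $t^2 + s^2 = b^2 - a^2v^2$ yields
  \begin{equation*}
    2\log U(s) + \omega(s) = -2 \int \big( \artanh(qv) - qv \big) \dif m \leq -\tfrac{2}{3} N v^3,
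  \end{equation*}
  which is~\eqref{eq:U2}.
  For $s \geq a$, concavity of the logarithm gives
  \begin{equation*}
    \omega(s) - \omega(a) = \int \log\bigg( 1 - q^2 + q^2\frac{s^2}{a^2} \bigg) \dif m \geq 2 \log\bigg(\frac{s}{a}\bigg) \int q^2 \dif m \geq 2N\log\frac{s}{a} .
  \end{equation*}
  This implies~\eqref{eq:tail}, because $2N - d \geq 1$ and $e^{-\omega(a)} = U(a)^2 \leq e^{-2\Lambda-\kappa a^2}$.
\end{proof}

The functions $e_j(x) = e^{2\ii j \arctan x}$, $j \in \mathbb{Z}$, form an orthonormal basis of $L^2(\lambda)$.
Let $\Pi$ be the orthogonal projection onto the closed span of $\{e_j : j \geq 0\}$.
Under the conformal map $z \mapsto (1+\ii z)/(1-\ii z)$ it becomes the projection onto the Hardy space of the disc.
We write $\norm{\cdot}_\lambda$ for the norm of $L^2(\lambda)$.

\begin{lemma} \label{lem:osc}
  Let $\chi$ be a fixed real function in $C^2(\R \setminus \{0\})$ and $\vartheta = \phi - \chi$.
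  For every integer $k \geq 1$ we have $\norm{\Pi e^{-2\ii k\vartheta}}_\lambda \to 0$.
  Consequently, the distribution of $\vartheta$ modulo $\pi$ under $\lambda$ converges weakly to the uniform distribution.
\end{lemma}
\begin{proof}
  Fix $\eta \in (0,1)$ and let $I = \{ x : \eta \leq \abs{x} \leq 1/\eta \}$.
  For $j \geq 0$ put $\Theta = 2k\vartheta + 2j\arctan$.
  By~\eqref{eq:phase} there is $c > 0$, depending only on $\eta$ and $\chi$, such that $\Theta' \geq c(N+j)$ and $\abs{\Theta''} \leq \Theta'/c$ on $I$ for all $j \geq 0$ once $N$ is large.
  One integration by parts gives $\int_I e^{-\ii\Theta} \dif\lambda = O(1/(N+j))$, uniformly in $j$.
  Summing the squares, we obtain
  \begin{equation*}
    \norm{\Pi e^{-2\ii k\vartheta}}_\lambda \leq O(N^{-1/2}) + \lambda(\R \setminus I)^{1/2} .
  \end{equation*}
  As $\eta$ is arbitrary, the first claim follows.
  In particular $\int e^{-2\ii k\vartheta} \dif\lambda \to 0$ for all $k \geq 1$, and the second claim follows from Weyl's criterion.
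\end{proof}

We now prove the upper bound on $\sigma(\eps)$, one line through the origin at a time.
For an even entire function $G$ of one variable define
\begin{equation*}
  J(G) = a^{-d} \int_a^\infty \abs{G(s)}^2 e^{\omega(s)} s^{d-1} \dif s .
\end{equation*}
The function $P(z) = G(a\sqrt{1+z^2})$ is also even and entire.
With
\begin{equation*}
  D(z) = (-\ii z)^{1/2} (1 - \ii z)^{d/2-1},
\end{equation*}
the substitution $s = a\sqrt{1+x^2}$ and~\eqref{eq:Ereal} give
\begin{equation} \label{eq:J}
  J(G) = \int_0^\infty \abs[\bigg]{ \frac{P(x)D(x)}{E(x)} }^2 \dif x .
\end{equation}

\begin{lemma} \label{lem:line}
  Let $G$ be even and entire with $G(s) = O(e^{\eps\abs{\im s}})$ and $J = J(G) < \infty$.
  Then
  \begin{equation} \label{eq:G0}
    \abs{G(0)}^2 \leq \frac{1+o(1)}{2^d\pi} \, e^{-2\Lambda} J,
  \end{equation}
  where the $o(1)$ does not depend on $G$.
  For $0 \leq s < a$,
  \begin{equation} \label{eq:Gs}
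    \abs{G(s)} \leq \frac{C\sqrt{J}}{v} U(s) \quad \text{ and } \quad \abs{G(s) - G(0)e^{\Lambda}U(s)} \leq \frac{C\sqrt{J}}{v} \cdot \frac{s^2}{a^2} \, U(s) .
  \end{equation}
\end{lemma}
\begin{proof}
  Let $h = P/E$ and $g = hD$.
  By~\eqref{eq:sqrt}, $e^{\ii\eps az}P(z)$ is bounded on $\C_+$.
  The functions $D$ and $e^{\ii\eps az}E(z)$ are outer, and $\norm{g}_{L^2(\R)}^2 = 2J$ by~\eqref{eq:J} and symmetry.
  So Theorem~\ref{thm:smirnov} applies to $g$.

  The inequality in~\eqref{eq:cauchy} gives $\abs{h(\ii v)} \leq C\sqrt{J}/v$ for $0 < v \leq 1$, and $\abs{h} \leq C\sqrt{J}$ on the disc $\abs{z - \ii} \leq 3/4$.
  Using the first bound when $v \leq 1/2$ and Cauchy's estimate for $h'$ when $v \geq 1/2$, we get $\abs{h(\ii v) - h(\ii)} \leq C\sqrt{J}(1-v)/v$.
  Since $G(s) = h(\ii v)U(s)$, $h(\ii) = e^{\Lambda}G(0)$ and $1 - v \leq s^2/a^2$, this proves~\eqref{eq:Gs}.

  The same inequality would give~\eqref{eq:G0} with twice the constant.
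  The factor two is recovered from the evenness of $P$.
  Let $\chi(x) = \frac{\pi}{4}\operatorname{sgn} x + \frac{d}{2}\arctan x$ and $\vartheta = \phi - \chi$.
  The function $D(x)/(E(x)(1+\ii x))$ has even modulus and the odd argument $\vartheta(x)$.
  Hence the identity in~\eqref{eq:cauchy} becomes
  \begin{equation*}
    g(\ii) = \frac{1}{2\pi} \int_\R \frac{P(x)D(x)}{E(x)(1+\ii x)} \dif x = \frac{1}{\pi} \int_0^\infty P(x) \, \abs[\bigg]{\frac{D(x)}{E(x)}} \, \frac{\cos\vartheta(x)}{\sqrt{1+x^2}} \dif x .
  \end{equation*}
  By the Cauchy--Schwarz inequality and Lemma~\ref{lem:osc},
  \begin{equation*}
    \abs{g(\ii)}^2 \leq \frac{J}{2\pi} \int_\R \cos^2\vartheta \dif\lambda = \frac{1+o(1)}{4\pi} J .
  \end{equation*}
  As $g(\ii) = 2^{d/2-1}e^{\Lambda}G(0)$, this is~\eqref{eq:G0}.
\end{proof}

\begin{proposition} \label{prop:upper}
  Sufficiently far along the family~\eqref{eq:family}, every $f \in H_\eps$ satisfies
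  \begin{gather}
    \kappa^{-d} \abs{\F f(0)}^2 \leq (1+o(1)) \, c_d \tau^2 \norm{f}_H^2, \label{eq:up1} \\
    \sup_{x \in \R^d} \, \abs[\big]{ f(x) - \kappa^{-d/2} \F f(0) \gamma(x) } \leq C N^{-1/2} \tau \norm{f}_H, \label{eq:up2}
  \end{gather}
  where the $o(1)$ does not depend on $f$.
\end{proposition}
\begin{proof}
  Let $F = \F f$ and $Q^2 = \int_{\norm{\xi} \geq a} \abs{F(\xi)}^2 e^{\omega(\norm{\xi})} \dif\xi$.
  By~\eqref{eq:norm} and~\eqref{eq:family},
  \begin{equation} \label{eq:Q}
    Q^2 \leq (1+o(1)) (2\pi)^{d/2} \norm{f}_H^2 .
  \end{equation}
  For $\theta \in S^{d-1}$ write $F(s\theta) = G_\theta(s) + (s/a)\widetilde{G}_\theta(s)$ with $G_\theta$ and $\widetilde{G}_\theta$ even and entire.
  Both are $O(e^{\eps\abs{\im s}})$, because $f$ is continuous and supported in $B(0,\eps)$.
  Put $J_\theta = J(G_\theta) + J(\widetilde{G}_\theta)$.
  For $s \geq a$ the parallelogram law gives
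  \begin{equation*}
    \abs{G_\theta(s)}^2 + \abs{\widetilde{G}_\theta(s)}^2 \leq \tfrac{1}{2}\big( \abs{F(s\theta)}^2 + \abs{F(-s\theta)}^2 \big),
  \end{equation*}
  so that
  \begin{equation} \label{eq:Jtheta}
    \int_{S^{d-1}} J_\theta \dif\theta \leq a^{-d} Q^2 .
  \end{equation}
  Since $G_\theta(0) = F(0)$, integration of~\eqref{eq:G0} over $\theta$ yields
  \begin{equation} \label{eq:F0}
    \abs{S^{d-1}} \, \abs{F(0)}^2 \leq \frac{1+o(1)}{2^d\pi} \, e^{-2\Lambda} a^{-d} Q^2 .
  \end{equation}
  Together with~\eqref{eq:Q} this is~\eqref{eq:up1}.

  The inverse Fourier transform of $e^{-\kappa\norm{\xi}^2/2}$ is $\kappa^{-d/2}\gamma$.
  In view of~\eqref{eq:q} and~\eqref{eq:Q}, the estimate~\eqref{eq:up2} will follow from
  \begin{equation} \label{eq:L1}
    \int_{\R^d} \abs[\big]{ F(\xi) - F(0)e^{-\kappa\norm{\xi}^2/2} } \dif\xi \leq C (\kappa a^2)^{-1/2} \tau Q .
  \end{equation}
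  Let $0 \leq s < a$.
  From~\eqref{eq:U1} we have $\abs{e^\Lambda U(s) - e^{-\kappa s^2/2}} \leq \kappa s^2 (s/a)^2 e^{-\kappa s^2/2}$.
  Combining this with Lemma~\ref{lem:line}, applied to $G_\theta$ and $\widetilde{G}_\theta$, we get
  \begin{equation*}
    \abs[\big]{ F(s\theta) - F(0)e^{-\kappa s^2/2} } \leq C e^{-\Lambda} \sqrt{J_\theta} \, \frac{s}{av} (1+\kappa s^2) e^{-\kappa s^2/2} .
  \end{equation*}
  Splitting the range at $s = a/2$ shows that
  \begin{equation*}
    \begin{split}
    \int_0^a \frac{s}{av}(1+\kappa s^2) e^{-\kappa s^2/2} s^{d-1} \dif s &\leq C a^{-1} \kappa^{-(d+1)/2} + C a^d (1+\kappa a^2) e^{-\kappa a^2/8} \\
    &\leq C\kappa^{-d/2}(\kappa a^2)^{-1/2} .
    \end{split}
  \end{equation*}
  By~\eqref{eq:Jtheta}, the region $\norm{\xi} < a$ therefore contributes at most $C(\kappa a^2)^{-1/2}\tau Q$ to~\eqref{eq:L1}.
  On the remaining region, the Cauchy--Schwarz inequality with~\eqref{eq:tail}, and~\eqref{eq:F0}, give
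  \begin{gather*}
    \int_{\norm{\xi} \geq a} \abs{F(\xi)} \dif\xi \leq C (\kappa a^2)^{d/2} e^{-\kappa a^2/2} \tau Q, \\
    \abs{F(0)} \int_{\norm{\xi} \geq a} e^{-\kappa\norm{\xi}^2/2} \dif\xi \leq C e^{-\kappa a^2/4} \tau Q .
  \end{gather*}
  This proves~\eqref{eq:L1}.
\end{proof}

Next we construct a bump that nearly attains equality in~\eqref{eq:up1}.
The proof of Lemma~\ref{lem:line} shows that $P$ should oscillate like $\cos\vartheta$.
We first smooth the jump of that phase at the origin.
Fix $\delta \in (0,1)$ and set
\begin{equation*}
  h_\delta(z) = (\delta - \ii z)^{-1/2}(1 - \ii z)^{-d/2}, \qquad \chi(x) = \frac{1}{2}\arctan\frac{x}{\delta} + \frac{d}{2}\arctan x, \qquad \vartheta = \phi - \chi .
\end{equation*}
Then $Eh_\delta$ has argument $-\vartheta$ on $\R$.
Let $n(x)$ be the integer nearest to $\vartheta(x)/\pi$, with ties broken towards zero, and let $r = \vartheta - \pi n$.
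The function $r$ is odd and $\abs{r} \leq \pi/2$.
Define $M$ on $\C_+$ by
\begin{equation} \label{eq:M}
  \log M(z) = \frac{1}{\pi} \int_\R r(y) \bigg( \frac{1}{y-z} - \frac{y}{1+y^2} \bigg) \dif y .
\end{equation}
The imaginary part of $\log M$ is the Poisson integral of $r$.
Because $r$ is odd, $M(\ii) = 1$ and $M(-\bar{z}) = \overline{M(z)}$.
It follows that $\log M$ is the Poisson integral of its boundary function $2\ii\Pi r \in L^2(\lambda)$.

\begin{lemma} \label{lem:M}
  Fix $\delta \in (0,1)$.
  For sufficiently large $N$, the function $n$ is non-decreasing with isolated unit jumps, and $\abs{M} \leq C$ on $\C_+$.
  Moreover, $\norm{M - 1 - e^{2\ii\vartheta}}_\lambda \to 0$.
\end{lemma}
\begin{proof}
  On $[0,\infty)$ the function $\vartheta$ is convex, vanishes at the origin and tends to infinity.
  So there is a unique $x_* > 0$ with $\vartheta(x_*) = \pi/2$, and $\vartheta$ is strictly increasing on $[x_*,\infty)$.
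  The first inequality in~\eqref{eq:phase} shows that $x_* \to 0$.
  Take $N$ so large that $\chi'(0)x_* \leq 1/8$, and note that $0 < \chi' \leq \chi'(0)$.
  Then $-1/8 \leq \vartheta < \pi/2$ on $[0,x_*)$, so $n = 0$ on $(-x_*,x_*)$.
  This proves the claim about $n$.

  We turn to the bound on $M$.
  Since $\pi/2 \leq \phi(x_*) \leq 2$, the inequalities~\eqref{eq:phase} give
  \begin{equation} \label{eq:xstar}
    1 \leq x_*\phi'(x_*) \leq 6 .
  \end{equation}
  On $[x_*/2,\infty)$ we thus have $\phi' \geq 1/(4x_*) \geq 2\chi'(0)$, and hence $\vartheta' \geq \phi'/2$.
  The function $r\vartheta'$ has the continuous bounded primitive $r^2/2$, and $1/\vartheta'$ is positive and decreasing on $[x_*/2,\infty)$.
  The second mean value theorem for integrals gives
  \begin{equation} \label{eq:r1}
    \abs[\bigg]{ \int_{y_1}^{y_2} r(y) \dif y } \leq \frac{C}{\phi'(y_1)} \quad \text{ for } \quad \frac{x_*}{2} \leq y_1 < y_2 .
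  \end{equation}
  As $r$ is odd and bounded, \eqref{eq:xstar} and~\eqref{eq:r1} imply that
  \begin{equation} \label{eq:r2}
    \abs[\bigg]{ \int_I r(y) \dif y } \leq Cx_* \quad \text{ for every bounded interval } I \subset \R .
  \end{equation}

  Let $x \geq 0$ be a point of continuity of $n$.
  The boundary value $\log\abs{M(x)}$ is the principal value of~\eqref{eq:M} at $z = x$.
  By~\eqref{eq:r2} and the second mean value theorem, the two terms of the integrand can be integrated separately as improper integrals, and the term $y/(1+y^2)$ contributes at most $Cx_* \leq C$.
  To bound the integral of $r(y)/(y-x)$ from above, put $X = \max\{x,x_*\}$ and $L = 1/\phi'(X)$.
  Then $L \leq X$ by~\eqref{eq:xstar}.
  We consider three regions.
  \begin{itemize}
    \item The region $\abs{y-x} \geq X/2$ contributes at most $Cx_*/X \leq C$, by~\eqref{eq:r2} and the second mean value theorem.
    \item Every interval $I \subseteq [x - X/2, x+X/2]$ satisfies $\abs{\int_I r} \leq CL$.
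    If $x \geq x_*$, this follows from~\eqref{eq:r1} and $\phi'(X/2) \geq \phi'(X)/4$.
    If $x < x_*$, it follows from~\eqref{eq:r2} and~\eqref{eq:xstar}.
    Hence the region $L/2 \leq \abs{y-x} \leq X/2$ also contributes at most $C$.
    \item If $\abs{y - x} \leq L/2$, then $\vartheta'(y) \leq \phi'(2X) \leq 4/L$.
    Because $\vartheta - r = \pi n$ is non-decreasing, this region contributes
    \begin{equation*}
      \int_0^{L/2} \frac{r(x+u) - r(x-u)}{u} \dif u \leq \int_0^{L/2} \frac{\vartheta(x+u) - \vartheta(x-u)}{u} \dif u \leq 4 .
    \end{equation*}
  \end{itemize}
  By symmetry, $\log\abs{M} \leq C$ almost everywhere on $\R$.
  Taking Poisson integrals extends the bound to $\C_+$.

  It remains to prove the convergence.
  For $\rho \in (0,1)$ let
  \begin{equation*}
    l_\rho = \log(1+\rho e^{2\ii\vartheta}) = \sum_{k=1}^\infty \frac{(-1)^{k+1}\rho^k}{k} e^{2\ii k\vartheta} .
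  \end{equation*}
  For fixed $\rho$, Lemma~\ref{lem:osc} gives $\norm{l_\rho - \Pi l_\rho}_\lambda \leq \norm{\Pi\overline{l_\rho}}_\lambda \to 0$.
  Therefore $2\ii\Pi\im l_\rho = \Pi l_\rho - \Pi\overline{l_\rho}$ differs from $l_\rho$ by $o(1)$ in $L^2(\lambda)$.
  Since $\log M = 2\ii\Pi r$,
  \begin{equation*}
    \norm{\log M - l_\rho}_\lambda \leq 2\norm{r - \im l_\rho}_\lambda + o(1) .
  \end{equation*}
  Almost everywhere $r - \im l_\rho = R_\rho(\vartheta)$, where $R_\rho(u) = \arg(1+e^{2\ii u}) - \arg(1+\rho e^{2\ii u})$.
  This function is $\pi$-periodic and bounded by $\pi$, and it has one discontinuity per period.
  By the second part of Lemma~\ref{lem:osc},
  \begin{equation*}
    \norm{r - \im l_\rho}_\lambda \to \eta_\rho := \bigg( \frac{1}{\pi} \int_0^\pi R_\rho(u)^2 \dif u \bigg)^{1/2} .
  \end{equation*}
  The real parts of $\log M$ and $l_\rho$ are at most $C$, and the exponential function is Lipschitz on the half-plane $\re z \leq C$.
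  Hence
  \begin{equation*}
    \limsup \, \norm{M - 1 - e^{2\ii\vartheta}}_\lambda \leq C\eta_\rho + 1 - \rho .
  \end{equation*}
  By dominated convergence the right-hand side tends to zero as $\rho \to 1$.
\end{proof}

\begin{proposition} \label{prop:lower}
  Fix $\delta \in (0,1)$.
  For sufficiently large $N$ there is a non-zero $f \in H_\eps$ with
  \begin{equation*}
    \kappa^{-d}\abs{\F f(0)}^2 \geq \frac{1-o(1)}{1+\delta} \, c_d\tau^2\norm{f}_H^2 .
  \end{equation*}
\end{proposition}
\begin{proof}
  Let $P = Eh_\delta M$ on $\C_+$.
  The harmonic function $\im\log P$ is bounded on bounded subsets of $\C_+$.
  At each point of continuity of $n$ it has the boundary value $-\vartheta + r = -\pi n$.
  By the reflection principle, $P$ extends holomorphically across such points and is real there.
  Near a jump $x_0$ of $n$, the imaginary part of $\log P(z) - \log(z-x_0)$ is bounded, and its boundary value is the same multiple of $\pi$ on both sides of $x_0$, because $n$ increases by one.
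  So $P$ extends across $x_0$ as well, with a simple zero.
  Thus $P$ is entire and real on $\R$.
  It is even since $P(-\bar{z}) = \overline{P(z)} = P(\bar{z})$.
  Lemma~\ref{lem:M} and the bound $\abs{E(z)} \leq e^{\eps a\im z}$ on $\C_+$ give
  \begin{equation*}
    \abs{P(z)} \leq C\delta^{-1/2} e^{\eps a\abs{\im z}} \quad \text{ for all } \quad z \in \C .
  \end{equation*}

  The function $G(s) = P(\sqrt{s^2/a^2-1})$ is even, entire and real on $\R$.
  As in~\cite{Bergman}, we lift it to the entire function $F(\zeta) = G(\sqrt{\zeta_1^2+\cdots+\zeta_d^2})$ on $\C^d$.
  Inequality~\eqref{eq:sqrt}, applied to the vector $(\zeta/a,\ii)$, shows that $F(\zeta) = O(e^{\eps\norm{\im\zeta}})$.

  On the real line $\abs{h_\delta(x)D(x)}^2 \leq 1/(1+x^2)$.
  Hence~\eqref{eq:J} and Lemmas~\ref{lem:M} and~\ref{lem:osc} give
  \begin{equation*}
    J(G) \leq \frac{\pi}{2}\norm{M}_\lambda^2 = \frac{\pi}{2}\norm{1+e^{2\ii\vartheta}}_\lambda^2 + o(1) = \pi + o(1) .
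  \end{equation*}
  For $0 \leq s < a$ we have $\abs{G(s)} = \abs{P(\ii v)} \leq C\delta^{-1/2}U(s)$, and so~\eqref{eq:U2} gives
  \begin{equation*}
    a^{-d} \int_0^a \abs{G(s)}^2 e^{\omega(s)} s^{d-1} \dif s \leq \frac{C}{\delta} \int_0^1 \exp\big( -\tfrac{2}{3}N(1-u^2)^{3/2} \big) \dif u \to 0 .
  \end{equation*}
  In particular $\int_{\R^d} \abs{F(\xi)}^2 e^{\omega(\norm{\xi})} \dif\xi < \infty$, and $F \in L^1(\R^d) \cap L^2(\R^d)$ by~\eqref{eq:tail}.
  The function $f = \F^{-1}F$ is thus continuous, real-valued and square-integrable.
  By Theorem~\ref{thm:PW} it is supported in $B(0,\eps)$.
  The last two displays, together with~\eqref{eq:norm} and~\eqref{eq:family}, show that $f \in H_\eps$ and
  \begin{equation*}
    \norm{f}_H^2 \leq (2\pi)^{-d/2} \abs{S^{d-1}} \, a^d (\pi + o(1)) .
  \end{equation*}
  Finally, $\F f(0) = P(\ii) = 2^{-d/2}(1+\delta)^{-1/2}e^{-\Lambda}$.
  The claim follows from the definitions of $c_d$ and $\tau$.
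\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:size}--\ref{thm:uniform}]
  Taking $x = 0$ in~\eqref{eq:up2} shows that
  \begin{equation*}
    \sigma(\eps) = \sup\big\{ \kappa^{-d/2}\abs{\F f(0)} : f \in H_\eps, \ \norm{f}_H \leq 1 \big\} + o(\tau) .
  \end{equation*}
  By~\eqref{eq:up1}, $\limsup \sigma(\eps)^2/\tau^2 \leq c_d$.
  By Proposition~\ref{prop:lower}, $\liminf\sigma(\eps)^2/\tau^2 \geq c_d/(1+\delta)$ for every $\delta \in (0,1)$.
  This proves~\eqref{eq:main}.

  In particular, eventually $\tau \leq C\sigma(\eps)$.
  Using~\eqref{eq:up2} at $x$ and at the origin, we obtain
  \begin{equation*}
    \abs{f(x) - \gamma(x)f(0)} \leq CN^{-1/2}\sigma(\eps)\norm{f}_H \quad \text{ for all } \quad f \in H_\eps .
  \end{equation*}
  By the reproducing property this means that
  \begin{equation*}
    \norm{K_\eps(\cdot,x) - \gamma(x)K_\eps(\cdot,0)}_H \leq CN^{-1/2}\sigma(\eps) .
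  \end{equation*}
  Since $K_\eps(x,y) = \langle K_\eps(\cdot,x), K_\eps(\cdot,y)\rangle_H$, $\norm{K_\eps(\cdot,0)}_H = \sigma(\eps)$ and $0 < \gamma \leq 1$, the estimate~\eqref{eq:shape} follows.
  The case $y = 0$ is the statement about $\psi_\eps$.
  Finally, $b + a \geq 2a$ and~\eqref{eq:q} give $\kappa \leq \eps/(2a) \leq \eps^2/(2N)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
  Let $0 < \alpha_- < \alpha < \alpha_+$.
  Write $\sigma_+$ for the function $\sigma$ of the Gevrey kernel on $\R^d$ with parameters $(\alpha_+,\beta)$.
  Write $\sigma_-$ and $H_-$ for the function $\sigma$ and the RKHS of the Gevrey kernel on $\R$ with parameters $(\alpha_-,\beta)$.
  Below, $c_1, c_2, c_3 > 0$ do not depend on $\eps$.

  Since $\F\Phi$ is continuous and positive, $\F\Phi(\xi) \geq c_1^2\exp(-\alpha_+\norm{\xi}^\beta)$.
  By~\eqref{eq:norm}, $\sigma_\Omega(\eps) \geq \sigma(\eps) \geq c_1\sigma_+(\eps)$.

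  For the upper bound, choose coordinates $\xi = (\xi_1,\xi')$ in which $\theta$ is the first basis vector.
  With $\eta = (\alpha-\alpha_-)/2$,
  \begin{equation*}
    \F\Phi(\xi) \leq c_2\exp\big( -\alpha_-\abs{\xi_1}^\beta - \eta\norm{\xi'}^\beta \big) .
  \end{equation*}
  Let $f \in H$ be supported in $\eps\Omega$.
  Then $f_1(u) = f(u\theta)$ is supported in $[-\eps,\eps]$, and $\F f_1(\xi_1) = (2\pi)^{-(d-1)/2}\int\F f(\xi_1,\xi')\dif\xi'$.
  The Cauchy--Schwarz inequality in $\xi'$ gives $\norm{f_1}_{H_-} \leq c_3\norm{f}_H$.
  Hence $\sigma_\Omega(\eps) \leq c_3\sigma_-(\eps)$.

  By Section~\ref{sec:gevrey}, both $\sigma_+$ and $\sigma_-$ satisfy~\eqref{eq:gevrey}, whose exponent does not depend on the dimension.
  Letting $\alpha_\pm \to \alpha$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{Bergman}
A.~Bergman.
A remark on the Beurling--Malliavin theorem in several variables.
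arXiv:2512.07271, 2025.

\bibitem{BM}
A.~Beurling and P.~Malliavin.
On Fourier transforms of measures with compact support.
\emph{Acta Mathematica}, 107:291--309, 1962.

\bibitem{Boggio}
T.~Boggio.
Sulle funzioni di Green d'ordine $m$.
\emph{Rendiconti del Circolo Matematico di Palermo}, 20:97--135, 1905.

\bibitem{BW}
A.~B\"ottcher and H.~Widom.
From Toeplitz eigenvalues through Green's kernels to higher-order Wirtinger--Sobolev inequalities.
\emph{Operator Theory: Advances and Applications}, 171:73--87, 2007.

\bibitem{Garnett}
J.~B. Garnett.
\emph{Bounded Analytic Functions}.
Springer, revised first edition, 2007.

\bibitem{Hormander}
L.~H\"ormander.
\emph{The Analysis of Linear Partial Differential Operators I}.
Springer, 2nd edition, 1990.

\bibitem{Ingham}
A.~E. Ingham.
A note on Fourier transforms.
\emph{Journal of the London Mathematical Society}, 9:29--32, 1934.

\bibitem{JinZhang}
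L.~Jin and R.~Zhang.
Fractal uncertainty principle with explicit exponent.
\emph{Mathematische Annalen}, 376:1031--1057, 2020.

\bibitem{Karvonen}
T.~Karvonen.
Bumps and polynomials in RKHSs of translation-invariant kernels.
arXiv:2102.10628.

\bibitem{Lissy}
P.~Lissy.
Effective multipliers for weights whose log are H\"older continuous. Application to the cost of fast boundary controls for the 1D Schr\"odinger equation.
Preprint, 2025.

\bibitem{LubinskySaff}
D.~S. Lubinsky and E.~B. Saff.
\emph{Strong Asymptotics for Extremal Polynomials Associated with Weights on $\R$}.
Lecture Notes in Mathematics 1305. Springer, 1988.

\bibitem{MNH}
J.~Mashreghi, F.~L. Nazarov, and V.~P. Havin.
Beurling--Malliavin multiplier theorem: The seventh proof.
\emph{St. Petersburg Mathematical Journal}, 17:699--744, 2006.

\bibitem{MhaskarSaff}
H.~N. Mhaskar and E.~B. Saff.
Extremal problems for polynomials with exponential weights.
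\emph{Transactions of the American Mathematical Society}, 285:203--234, 1984.

\bibitem{Rakhmanov}
E.~A. Rakhmanov.
On asymptotic properties of polynomials orthogonal on the real axis.
\emph{Mathematics of the USSR-Sbornik}, 47:155--193, 1984.

\bibitem{SSV}
R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek.
\emph{Bernstein Functions: Theory and Applications}.
De Gruyter, 2nd edition, 2012.

\bibitem{SAI}
T.~I. Seidman, S.~A. Avdonin, and S.~A. Ivanov.
The ``window problem'' for series of complex exponentials.
\emph{Journal of Fourier Analysis and Applications}, 6:233--254, 2000.

\bibitem{TT}
G.~Tenenbaum and M.~Tucsnak.
New blow-up rates for fast controls of Schr\"odinger and heat equations.
\emph{Journal of Differential Equations}, 243:70--100, 2007.

\bibitem{Vasilyev}
I.~Vasilyev.
The Beurling and Malliavin theorem in several dimensions.
\emph{Mathematische Annalen}, 391:6057--6072, 2025.

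\bibitem{VazquezBect}
E.~Vazquez and J.~Bect.
Convergence properties of the expected improvement algorithm with fixed mean and covariance functions.
\emph{Journal of Statistical Planning and Inference}, 140:3088--3095, 2010.

\bibitem{Wendland}
H.~Wendland.
\emph{Scattered Data Approximation}.
Cambridge University Press, 2005.

\bibitem{Widom}
H.~Widom.
Extremal polynomials associated with a system of curves in the complex plane.
\emph{Advances in Mathematics}, 3:127--232, 1969.

\end{thebibliography}

\end{document}
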